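\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\A}{\mathbf A}
\newcommand{\Pb}{\mathbf P}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\xn}{\mathbf x_0}
\newcommand{\xin}{\mathbf x_{\rm init}}
\newcommand{\xh}{\hat{\mathbf x}}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\ub}{\mathbf u}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\db}{\mathbf d}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
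\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Phase Transition of PhaseMax for Coded Diffraction and Unitarily Invariant Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PhaseMax is a convex program that estimates a complex signal of dimension $n$ from $m$ magnitude measurements and an initial guess. For iid Gaussian measurements, Salehi, Abbasi and Hassibi located its phase transition at $m/n=4/\cos^2\theta$, where $\theta$ is the angle between the guess and the signal. We determine the transition for coded diffraction patterns with any fixed number of random masks, when the signal and the guess have no large entries, and for all well-conditioned left-unitarily invariant matrices. One law covers both models: the error tends to zero if and only if $m/n\geq 2/(1-\sin\vartheta)$ in the limit, where $\vartheta$ is an explicit effective angle. The Gaussian threshold is a special case. For phase-only masks $\vartheta=\theta$, so $L$ diffraction patterns suffice exactly when $\sin\theta\leq 1-2/L$. This threshold lies below the Gaussian one, by a factor that approaches two for accurate guesses.
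\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitudes of some of its linear measurements. In optics and X-ray imaging these measurements are Fourier coefficients. A standard way to collect enough of them is to modulate the object by $L$ known masks and record one diffraction pattern per mask \cite{cls}. The resulting \emph{coded diffraction} matrix has $Ln^2$ entries but contains only $Ln$ random variables, and its rows are strongly dependent.

Convex methods for the problem began with semidefinite relaxations such as PhaseLift \cite{csv}. For coded diffraction, the number of masks known to suffice for PhaseLift went from $O(\log^4n)$ \cite{cls} to $O(\log^2n)$ \cite{gkk}, and recently to $O(\log n)$ \cite{hl}. PhaseMax, due to Goldstein and Studer \cite{gs} and to Bahmani and Romberg \cite{br}, avoids the $n^2$ variables of these relaxations. It treats the observed magnitudes as upper bounds and maximizes the correlation with an initial guess.

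For Gaussian measurements, $O(n)$ samples are enough for PhaseMax \cite{gs,br,hv}. The exact constant was found by Dhifallah, Thrampoulidis and Lu \cite{dtl} for real signals. For complex signals it was found by Salehi, Abbasi and Hassibi \cite{sah}, whose theorem is the starting point of this paper. Both analyses use the convex Gaussian min-max theorem \cite{toh}, which does not apply to Fourier measurements. For structured matrices, universality theorems are available for message passing and other first-order iterations \cite{db,dls,wzf,gjkp} and for strongly convex regression \cite{dsl}. Programs without strong convexity are listed as an open problem in the survey \cite{survey}. PhaseMax is such a program: its objective is linear, and it has hard constraints of arbitrarily small radius.

In this paper we find the exact threshold of PhaseMax for coded diffraction patterns and for left-unitarily invariant matrices. We prove both success and failure, and we settle the critical point itself. We know of no earlier sharp threshold for PhaseMax with Fourier measurements.

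Our proof constructs nearly optimal primal and dual vectors from a family of vectors indexed by trees. Tree expansions of this kind go back to Bayati, Lelarge and Montanari \cite{blm}, and their use as an asymptotically Gaussian basis is due to Jones and Pesenti \cite{jp}; see also \cite{gjkp}. Signed trees with frequency conservation also appear in wave kinetic theory \cite{dh}. Applying a trace-free matrix to a nonlinearity without linear part is the idea behind orthogonal message passing \cite{mp}, and we treat the invariant model with the conditioning argument of \cite{rsf,tak}. We add three ingredients: a quantitative tree lemma for masked Fourier matrices, a branching estimate that makes the construction accurate enough for hard constraints, and the solution of the limiting program at its transition.

Section \ref{sec:setup} fixes the notation and the measurement models. Section \ref{sec:main} states and discusses the main theorem, and Section \ref{sec:proof} proves it.

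\section{Problem Setup}\label{sec:setup}

\subsection{Notations}

The imaginary unit is $j$, the conjugate transpose is $(\cdot)^\star$, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. For $\ub,\vb\in\C^m$ we put $\ip{\ub,\vb}=\ub^\star\vb/m$ and $\|\ub\|_m^2=\ip{\ub,\ub}$, and $\ip{\ub}$ is the average of the entries of $\ub$. Moduli, products, inequalities and scalar functions act on vectors entrywise. For random variables, $\ip{U,V}=\E\,\overline UV$. We write $X^{[1]}=X$ and $X^{[-1]}=\overline X$. Complex Gaussians are centered and circularly symmetric, and standard ones have $\E|X|^2=1$. The symbol $o_P$ refers to convergence in probability as $n\to\infty$. Constants $C$ never depend on $n$ or on the sizes of the trees introduced below.

\subsection{Setup}

The signal $\xn\in\C^n$ and the guess $\xin\in\C^n$ are deterministic unit vectors. After a change of global phase, $\xin^\star\xn=\cos\theta$ with $\theta\in[0,\pi/2]$. Given $\A\in\C^{m\times n}$ of full column rank and the data $\mathbf b=|\A\xn|$, PhaseMax returns
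\begin{equation}\label{eq:pm}
\xh\in\arg\max_{\x\in\C^n}\ \re\{\xin^\star\x\}\quad\text{subject to}\quad|\A\x|\leq\mathbf b .
\end{equation}
Its error is $\mathbf D(\xh,\xn)=\min_\phi\|e^{j\phi}\xh-\xn\|$. Following \cite{sah}, we speak of \emph{perfect recovery} when $\mathbf D(\xh,\xn)\to0$ in probability. We require this uniformly over all maximizers.

With $\bm\Sigma=\A^\star\A$, define the \emph{effective angle} $\theta_\A\in[0,\pi/2]$ by
\begin{equation}\label{eq:eff}
\cos^2\theta_\A=\frac{\cos^2\theta}{(\xn^\star\bm\Sigma\xn)\,(\xin^\star\bm\Sigma^{-1}\xin)} .
\end{equation}
It is the angle between $\A\xn$ and $\A\bm\Sigma^{-1}\xin$. We consider two models.

\emph{Model C (coded diffraction).} The coordinates of the signal, called pixels, are indexed by an abelian group $\mathbb G$ of order $n$. This includes the discrete Fourier transform in any dimension and the Walsh--Hadamard transform. The number of masks $L\geq2$ is fixed, so $m=Ln$, and we set $\delta=L$. Rows are indexed by a mask $l$ and a character $\chi$ of $\mathbb G$:
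\[
(\A\x)(l,\chi)=\sum_{k\in\mathbb G}d_{lk}\,x_k\,\chi(k).
\]
The $d_{lk}$ are iid copies of a fixed variable $d$ with $\E|d|^2=1$ and with $|d|$ bounded above and away from zero. We assume that $\zeta d$ has the same law as $d$ for some $\zeta$ with $|\zeta|=1$ and $\zeta^2\neq1$. Uniform phases, uniform values in $\{\pm1,\pm j\}$, and the octanary masks of \cite{cls} all qualify. The angle $\theta$ is fixed, and for some fixed $\gamma>0$,
\begin{equation}\label{eq:flat}
\|\xn\|_\infty\leq n^{-\gamma},\qquad\|\xin\|_\infty\leq n^{-\gamma}.
\end{equation}
Put $\db_k=(d_{lk})_{l\leq L}$, $\omega_k=\|\db_k\|^2/L$ and $\kappa=\E[1/\omega_k]$. Then $\bm\Sigma=m\operatorname{diag}(\omega_k)$. By Chebyshev's inequality $\theta_\A\to\vartheta$ in probability, where $\cos^2\vartheta=\kappa^{-1}\cos^2\theta$.

\emph{Model U (unitarily invariant).} The matrix $\mathbf U\A$ has the same law as $\A$ for every fixed unitary $\mathbf U$, and $m/n\to\delta\in(1,\infty)$. The condition number of $\A$ is below a constant with probability tending to one, and $\theta_\A$ converges in probability to a constant $\vartheta$.

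\section{Main Result}\label{sec:main}

In both models, the outcome depends only on the oversampling ratio $\delta$ and the limiting effective angle $\vartheta$.

\begin{thm}\label{thm:main}
Consider Model C or Model U with $\vartheta\in(0,\pi/2]$. PhaseMax achieves perfect recovery if and only if
\begin{equation}\label{eq:main}
\delta\ \geq\ \delta_{\rm rec}:=\frac{2}{1-\sin\vartheta},
\end{equation}
with $\delta_{\rm rec}=\infty$ at $\vartheta=\pi/2$. If $\delta<\delta_{\rm rec}$, there is $\epsilon>0$ such that, with probability tending to one, every maximizer satisfies $\mathbf D(\xh,\xn)\geq\epsilon$.
\end{thm}

For fixed $\delta$, condition \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:cos}
\delta>2\quad\text{and}\quad\cos^2\vartheta\geq 4(\delta-1)/\delta^2 .
\end{equation}
In terms of the original angle this reads as follows.

\begin{cor}\label{cor:main}
Fix $\theta\in(0,\pi/2)$ and $\delta>1$. The necessary and sufficient condition for perfect recovery is
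\begin{enumerate}
\item $\cos^2\theta\geq4\kappa(L-1)/L^2$ in Model C;
\item $\delta\geq2/(1-\sin\theta)$ in Model C with $|d|=1$, and also for a uniformly random matrix with orthonormal columns;
\item $\delta\geq4/\cos^2\theta$ for iid complex Gaussian entries.
\end{enumerate}
\end{cor}

\begin{proof}
Part 1 is \eqref{eq:cos}. In part 2, $\bm\Sigma$ is a multiple of $\I$. In part 3 the condition number converges to $(\sqrt\delta+1)/(\sqrt\delta-1)$, while $\xn^\star\bm\Sigma\xn$ and $1/(\xin^\star\bm\Sigma^{-1}\xin)$ are Gamma variables of shapes $m$ and $m-n+1$. Hence $\cos^2\vartheta=(1-1/\delta)\cos^2\theta$, and \eqref{eq:cos} applies.
\end{proof}

\begin{remark}
Part 3 is the threshold of \cite{sah}. It is stated there with a strict inequality. Theorem \ref{thm:main} shows that the error also vanishes at equality, as it does in the real case \cite{dtl}.
\end{remark}

\begin{remark}
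The threshold in part 2 is the Gaussian threshold multiplied by $(1+\sin\theta)/2$. Three phase masks succeed up to $\theta=\arcsin(1/3)\approx19.5^\circ$, and four succeed up to $30^\circ$. With the same numbers of Gaussian measurements, PhaseMax fails for every $\theta>0$. By Jensen's inequality $\kappa\geq1$, with equality only when $|d|=1$. Phase-only masks are therefore the best masks in Model C.
\end{remark}

\begin{remark}
Condition \eqref{eq:flat} allows signals supported on only $n^{2\gamma}$ pixels, placed arbitrarily. It cannot simply be dropped, because all standard basis vectors give the same data when $|d|=1$. As in \cite{sah}, the guess does not depend on $\A$ and recovery means vanishing error. We do not claim that $\xh=\xn$ at finite $n$.
\end{remark}

\section{Proof}\label{sec:proof}

The proof has two parts. The first shows that the optimal value of PhaseMax converges to that of a convex program over functions of three Gaussian variables (Theorem \ref{thm:value}). To this end we turn primal and dual solutions of the limiting program into vectors in $\C^m$. Lemma \ref{lem:repair} says how accurate the conversion must be, and Lemmas \ref{lem:tree} and \ref{lem:real} carry it out. The second part locates the transition of the limiting program.

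\subsection{Introducing the Program in Measurement Space}

Let $\Pb$ be the orthogonal projector onto the range of $\A$, and let $\M=(\delta\Pb-\I)/\sqrt{\delta-1}$. With $r_+=\sqrt{\delta-1}$ and $r_-=-1/\sqrt{\delta-1}$,
\begin{equation}\label{eq:rpm}
\I+r_+\M=\delta\Pb,\qquad \I+r_-\M=\tfrac{\delta}{\delta-1}(\I-\Pb).
\end{equation}

In Model C put $\z=\A\xn$ and $\y=m\kappa^{-1/2}\A\bm\Sigma^{-1}\xin$, and define $\w$ by $\y=\z\cos\vartheta+\w\sin\vartheta$.

In Model U let $\z$ and $\y$ be $\A\xn$ and $\A\bm\Sigma^{-1}\xin$, normalized in $\|\cdot\|_m$. Write $\y=\z\cos\theta_\A+\w\sin\theta_\A$ with $\w\in\ran\Pb$, $\|\w\|_m=1$ and $\w\perp\z$. (If $\theta_\A=0$, take $\w=\A\x'$ with $\x'$ depending only on $\bm\Sigma$.) Given $\bm\Sigma$, the isometry $\A\bm\Sigma^{-1/2}$ is uniformly distributed. So $(\z,\w)$ is a uniformly random orthonormal pair, and given this pair, $\Pb$ acts on its orthogonal complement as a uniformly random projector of rank $n-2$.

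In both models $\z,\w\in\ran\Pb$, the norms $\|\z\|_m,\|\w\|_m$ are bounded by a constant, and the Gram matrix of $\z,\w$ tends to the identity in probability. For $p\in\R^2$ set
\[
\y_p=p_1\z+p_2\w,\qquad \mathcal F=\{\vb\in\ran\Pb:|\vb|\leq|\z|\},\qquad \Phi_n(p)=\max_{\vb\in\mathcal F}\re\ip{\y_p,\vb}.
\]
Write $\z=c\A\xn$ with $c>0$. Then $\xh$ solves \eqref{eq:pm} if and only if $\hat\vb=c\A\xh$ maximizes $\re\ip{\y,\vb}$ over $\mathcal F$. Also, $\mathbf D(\xh,\xn)$ and $\min_\phi\|e^{j\phi}\hat\vb-\z\|_m/\|\z\|_m$ differ by a factor of at most the condition number of $\A$.

The vectors we construct will be only approximately feasible, and the next lemma bounds the effect of this. Call a positive sequence $\eta=\eta_n$ \emph{admissible} if $\eta=(\log n)^{-5}$ in Model C, or if $\eta\to0$ in Model U.

\begin{lem}\label{lem:repair}
Fix $p$ and an admissible $\eta$. With probability tending to one, all $\vb,\e\in\C^m$ with $|\vb|\leq|\z|$ and $\vb-\e\in\ran\Pb$ satisfy
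\[
\re\ip{\y_p,\vb-\e}\leq\Phi_n(p)+C\eta^{-2}\|\e\|_m .
\]
\end{lem}

\begin{proof}
Let $\ell=\lceil2\eta m\rceil$, and let $\|\cdot\|_{(\ell)}$ be the largest operator norm of an $\ell\times\ell$ principal submatrix. We first show that, with probability tending to one,
\begin{equation}\label{eq:rip}
\|\Pb-\I/\delta\|_{(\ell)}\leq\frac1{2\delta},\qquad \#\{i:|z_i|<\eta\}\leq\eta m .
\end{equation}

In Model C, $\Pb=\sum_k\mathbf q_k\mathbf q_k^\star$, where the $\mathbf q_k$ are the normalized columns of $\A$. They are independent, $\|\mathbf q_k\|_\infty\leq n^{-1/2}$, and $\E\Pb=\I/L$. The Rudelson--Vershynin inequality \cite{rv}, \cite[Lemma 12.36]{fr} states that for $n$ fixed vectors with this entry bound, $\ell\leq n\leq m$, and independent random signs $\varepsilon_k$,
\[
\E\Big\|\sum_k\varepsilon_k\mathbf q_k\mathbf q_k^\star\Big\|_{(\ell)}\leq C\sqrt{\ell/n}\,(\log m)^2\Big\|\sum_k\mathbf q_k\mathbf q_k^\star\Big\|_{(\ell)}^{1/2}.
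\]
Symmetrization gives $\E\|\Pb-\I/L\|_{(\ell)}\leq C(\log n)^{-1/2}$. Next, $\E d=\E d^2=0$ and $\sum_k|x_{0,k}|^3\leq n^{-\gamma}$. Lindeberg replacement, applied to a smooth bump of width $\eta$, gives $\PP(|z_i|<\eta)\leq C\eta^2+C\eta^{-3}n^{-\gamma}=o(\eta)$. Markov's inequality now yields \eqref{eq:rip}.

In Model U, $\|\Pb\ub\|^2$ has law $\mathrm{Beta}(n,m-n)$ for a fixed unit vector $\ub$. It is therefore within $1/(4\delta)$ of $1/\delta$ except with exponentially small probability. A union bound over $1/4$-nets of the unit spheres of the $\ell$-dimensional coordinate subspaces, which have $e^{o(m)}$ points in total, gives the first bound. The second follows from $\PP(|z_i|<\eta)=1-(1-\eta^2/m)^{m-1}\leq\eta^2$.

The origin lies in $\ran\Pb$ and in the relative interior of $\{|\vb|\leq|\z|\}$. Convex duality thus provides $\bm\mu$ with $\Pb\bm\mu=\y_p$ and $\ip{|\z||\bm\mu|}=\Phi_n(p)\leq C_0$, where $C_0$ is a positive constant. Let $S$ be the set of $i$ with $|z_i|<\eta$ or $|z_i\mu_i|>C_0/\eta$. On the event \eqref{eq:rip} we have $|S|\leq\ell$, and $|\mu_i|\leq C_0/\eta^2$ off $S$. Hence
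\[
\|\bm\mu_S\|_m\leq\sqrt{2\delta}\,\|\Pb\bm\mu_S\|_m\leq\sqrt{2\delta}\,(\|\y_p\|_m+\|\bm\mu_{S^c}\|_m),
\]
and so $\|\bm\mu\|_m\leq C\eta^{-2}$. Finally, $\re\ip{\y_p,\vb-\e}=\re\ip{\bm\mu,\vb-\e}\leq\Phi_n(p)+\|\bm\mu\|_m\|\e\|_m$.
\end{proof}

\subsection{A Gaussian Basis Indexed by Trees}

A \emph{tree} is either a leaf, of type $z$ or $w$, or a root carrying an unordered family of signed trees $(\tau_1,\varepsilon_1),\dots,(\tau_b,\varepsilon_b)$ with
\begin{equation}\label{eq:charge}
b\geq3,\qquad\varepsilon_i=\pm1,\qquad\textstyle\sum_i\varepsilon_i=1.
\end{equation}
We identify trees under isomorphisms that preserve signs and leaf types. Let $|\tau|$ be the number of leaves of $\tau$, and $\alpha_\tau$ its number of automorphisms. A tree has fewer than $2|\tau|$ nodes, so at most $C^K$ trees have $|\tau|\leq K$.

Let the $H_\tau$ be independent complex Gaussians with $\E|H_\tau|^2=\alpha_\tau$, and put $Z=H_z$, $W=H_w$. For a tree that is not a leaf, let $F_\tau$ be the Wick product of $H_{\tau_1}^{[\varepsilon_1]},\dots,H_{\tau_b}^{[\varepsilon_b]}$. We use three standard facts about Wick products \cite{janson}. They are multilinear. Conditioning on a Gaussian subspace replaces each factor by its projection. The expectation of a product of Wick products is the sum, over all perfect matchings of the factors with no pair inside one Wick product, of the products of the pair expectations (Wick's formula).

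In particular, the $F_\tau$ are orthogonal to each other and to every $H_{\tau'}$, and $\E|F_\tau|^2=\alpha_\tau$. Thus $\mathcal MF_\tau:=H_\tau$ extends to a linear isometry $\mathcal M$. The next lemma shows that it describes $\M$ in the limit.

\begin{lem}\label{lem:tree}
There are random vectors $\h_\tau,\f_\tau\in\C^m$, with $\h_z=\z$, $\h_w=\w$ and $\h_\tau=\M\f_\tau$ for every non-leaf $\tau$, that have the following property. Let $\bm\Pi$ be an entrywise product of such vectors and their conjugates, with $N$ leaves in total. Let $\Pi^\infty$ be the same product of the variables $H_\tau,F_\tau$. In Model U, $\ip{\bm\Pi}\to\E\Pi^\infty$ in probability. In Model C, for all $n$, $N$ and $i$,
\begin{equation}\label{eq:mom}
|\E\Pi_i-\E\Pi^\infty|\leq(CN)^Nn^{-\gamma},
\end{equation}
and for every non-leaf $\tau$,
\begin{equation}\label{eq:orth}
\E|\ip{\z,\f_\tau}|^2+\E|\ip{\w,\f_\tau}|^2\leq(C|\tau|)^{C|\tau|}n^{-\gamma}.
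\end{equation}
\end{lem}

\begin{proof}[Proof for Model C]
\emph{Construction.} The matrix $\M$ sends the vector $(l,\chi)\mapsto\phi(l)\chi(k)$, where $\phi\in\C^L$, to $(l,\chi)\mapsto(M_k\phi)(l)\chi(k)$, where
\[
M_k=(\db_k\db_k^\star/\omega_k-\I)/\sqrt{L-1}.
\]
The entries of $\db_k$ are exchangeable, and each can be multiplied by $\zeta$ without changing the law. Hence $\E[\db_k\db_k^\star\mid\omega_k]=\omega_k\I$. Since $(L-1)M_k^2=(L-2)\db_k\db_k^\star/\omega_k+\I$, we get
\begin{equation}\label{eq:Mk}
\E M_k=0,\qquad\E M_k^2=\I .
\end{equation}
For $a\in\{z,w\}$ we have $\h_a(l,\chi)=\sum_k\xi^a_k(l)\chi(k)$, where
\[
\xi_k^z=x_{0,k}\db_k,\qquad \xi_k^w=\Big(\frac{x_{{\rm init},k}}{\sqrt\kappa\,\omega_k}-x_{0,k}\cos\vartheta\Big)\frac{\db_k}{\sin\vartheta}.
\]
Conditioning on $\omega_k$ gives scalars $c_k^{aa'}$ with
\begin{equation}\label{eq:leaf}
\E\,\xi_k^a(\xi_k^{a'})^\star=c_k^{aa'}\I,\qquad\textstyle\sum_kc_k^{aa'}=\mathbf 1\{a=a'\}.
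\end{equation}
Let $\pi_k=(|x_{0,k}|^2+|x_{{\rm init},k}|^2)/2$. This is a probability distribution on $\mathbb G$ with $\pi_k\leq n^{-2\gamma}$. Moreover $\|\xi_k^a\|\leq C\sqrt{\pi_k}$ and $|c_k^{aa'}|\leq C\pi_k$.

Label the leaves of a tree by pixels. We attach a pixel $k_\nu$ and a vector $\xi_\nu\in\C^L$ to every node $\nu$. A leaf of type $a$ and label $k$ receives $k$ and $\xi_k^a$. A node with signed children $(\nu_i,\varepsilon_i)$ receives
\[
k_\nu=\sum_i\varepsilon_ik_{\nu_i},\qquad\xi_\nu=M_{k_\nu}\phi_\nu,\qquad\text{where }\ \phi_\nu=\prod_i\xi_{\nu_i}^{[\varepsilon_i]}.
\]
With $o$ the root of $\tau$, define
\[
\f_\tau(l,\chi)=\sum\phi_o(l)\chi(k_o),\qquad\h_\tau(l,\chi)=\sum\xi_o(l)\chi(k_o),
\]
where both sums run over the \emph{injective} labelings of the leaves. Then $\h_\tau=\M\f_\tau$.

\emph{Reduction to pairings.} Expand $\Pi_i$ for $i=(l,\chi)$. Regard a factor $\h_\tau$ as a group consisting of the single tree $\tau$, and a factor $\f_\tau$ as the group of subtrees obtained by deleting its root. We obtain a sum over the labelings of a forest that are injective on each group. The term of a labeling is a product, over the roots $o$ of the forest, of $\xi_o(l)\chi(k_o)$ or its conjugate. Its modulus is at most $C^N\prod_{\text{leaves}}\sqrt{\pi_{\text{label}}}$.

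Give a root the \emph{charge} $-1$ if its factor is conjugated and $+1$ otherwise. Give a child the charge of its parent times the sign of its edge. By \eqref{eq:charge}, the charge of a node is the sum of the charges of the leaves below it.

Replacing $\db_k$ by $\zeta\db_k$ preserves the law of the masks and fixes $M_k$ and $\omega_k$. It multiplies a term by $\zeta^Q$, where $Q$ is the total charge of the leaves labeled $k$. So a term has mean zero if some label occurs exactly once, or exactly twice with equal charges.

Partition the leaves according to their labels. There are at most $N^N$ partitions. The sum $\sum_k\pi_k^{b/2}$ equals $1$ for $b=2$ and is at most $n^{-\gamma}$ for $b\geq3$. Up to the error in \eqref{eq:mom}, we may therefore keep only the partitions into pairs in which every pair has opposite charges and joins two different groups.

\emph{Generic labelings.} Fix such a pairing. The \emph{support} of a node is the set of pairs that have a leaf below it. The leaves of one tree lie in different pairs. Hence $k_\nu$ is a combination, with coefficients $\pm1$, of the labels of the pairs in the support of $\nu$. Call a labeling of the pairs \emph{generic} if nodes with different supports receive different pixels.

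If $\nu$ and $\nu'$ have different supports, some label has coefficient $\pm1$ in $k_\nu-k_{\nu'}$. When the labels are drawn independently from $\pi$, the event $k_\nu=k_{\nu'}$ then has probability at most $n^{-2\gamma}$. So the nongeneric labelings contribute at most $C^N(2N)^2n^{-2\gamma}$.

Call two distinct nodes \emph{twins} if they have the same support. Distinct nodes of one tree have different supports, and a pair meets exactly two trees. A node therefore has at most one twin. The twin of a leaf is its partner. Suppose that a non-leaf node $\nu$ has no twin. For a generic labeling, $\db_{k_\nu}$ enters the term only through one factor $M_{k_\nu}$, so the mean vanishes by \eqref{eq:Mk}.

We are left with pairings in which every node has a twin. If two trees share a pair, the twin of each root lies in the other tree. All leaves of the two trees are then paired with each other. The twin map preserves inclusion of supports, so it is an isomorphism of rooted trees. It reverses all charges, so it preserves edge signs, and twins receive the same pixel. Conversely, take any perfect matching of the trees that joins different groups and opposite root charges, together with sign-preserving isomorphisms between matched trees. These data determine exactly one such pairing. Leaf types are not yet required to agree.

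\emph{Evaluation.} Fix one of these pairings and a generic labeling. Different pairs of twins use different, hence independent, vectors $\db_k$. We claim that twins satisfy $\E\,\xi_\nu\xi_{\nu'}^\star=c_\nu\I$, where $c_\nu$ is the product over their support of the numbers $c_k^{aa'}$ or their conjugates. For leaves this is \eqref{eq:leaf}. For other nodes, independence across the children gives $\E\,\phi_\nu\phi_{\nu'}^\star=c_\nu\I$. The Hermitian matrix $M_{k_\nu}$ is independent of $(\phi_\nu,\phi_{\nu'})$, so the claim follows from \eqref{eq:Mk}.

The characters of matched roots cancel. The mean of the term is thus the product, over all pairs, of $c_k^{aa'}$ or its conjugate. Summing this product over all labelings instead of the generic ones costs another $C^N(2N)^2n^{-2\gamma}$. By \eqref{eq:leaf}, the full sum is $1$ if all paired leaves have equal types and $0$ otherwise. The number of isomorphisms from $\tau$ to $\tau'$ that preserve signs and types is $\E H_\tau\overline{H_{\tau'}}$. The total is therefore Wick's formula for $\E\Pi^\infty$, which proves \eqref{eq:mom}.

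For \eqref{eq:orth}, expand $|\ip{\h_a,\f_\tau}|^2$ and reduce to pairings in the same way. Averaging over $\chi$ forces the pixel of the root of $\tau$ to equal the label of the leaf $a$. Their supports have sizes $|\tau|\geq3$ and $1$. Every remaining labeling is thus nongeneric, and the bounds above apply.
\end{proof}

\begin{proof}[Proof for Model U]
List the trees by increasing number of leaves. Define $\f_\tau$ by evaluating the polynomial $F_\tau$ entrywise at the earlier vectors $\h_{\tau_i}$, and put $\h_\tau=\M\f_\tau$. We prove by induction that all joint empirical moments of the vectors $\h_{\tau}$ converge.

Let $\mathcal S$ be the span of the vectors $\h_{\tau'},\f_{\tau'}$ that precede $\tau$. It is invariant under $\Pb$. Given these vectors, the law of $\Pb$ is invariant under conjugation by the unitaries that fix $\mathcal S$ pointwise. So $\Pb$ acts on $\mathcal S^\perp$ as a uniformly random projector of rank $n-O(1)$.

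Split $\f_\tau=\f'+\f''$ with $\f'\in\mathcal S$ and $\f''\perp\mathcal S$. By induction, the Gram matrix of the spanning vectors has a nonsingular diagonal limit, and their inner products with $\f_\tau$ tend to zero. Hence $\f'$ and $\M\f'$ are combinations of the spanning vectors with $o_P(1)$ coefficients, and $\|\f''\|_m^2\to\alpha_\tau$. Conditionally,
\[
\Pb\f''=B\f''+\sqrt{B(1-B)}\,\|\f''\|_m\ub,
\]
where $B$ is a Beta variable tending to $1/\delta$, and $\ub$ is uniform among the vectors with $\|\ub\|_m=1$ that are orthogonal to $\mathcal S$ and $\f''$. Realize $\ub$ by projecting and normalizing an independent standard Gaussian vector $\g$. Then $\h_\tau$ equals $\sqrt{\alpha_\tau}\,\g$ plus a combination, with $o_P(1)$ coefficients, of $\g$, $\f_\tau$ and the spanning vectors. The empirical moments of all these vectors are bounded in probability. H\"older's inequality and a conditional Chebyshev bound over $\g$ complete the induction.
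\end{proof}

\subsection{From Functions to Vectors}

Let $H$ be a further independent standard complex Gaussian. Let $\mathcal E$ be the space of square-integrable $V=V(Z,W,H)$ such that
\[
V(e^{j\phi}Z,e^{j\phi}W,e^{j\phi}H)=e^{j\phi}V(Z,W,H)\quad\text{for all }\phi .
\]
We view it as a real Hilbert space under $\re\ip{\cdot,\cdot}$. Every $V\in\mathcal E$ decomposes as
\[
V=sZ+tW+V^\perp,\qquad V^\perp=\beta H+V^\natural,
\]
with $s=\ip{Z,V}$, $t=\ip{W,V}$ and $\beta=\ip{H,V}$.

\begin{lem}\label{lem:real}
Let $r\neq0$ be real. Let $\psi\in\mathcal E$ be smooth and compactly supported on $\C^3$, with coefficients $s,t,\beta$ such that $|\beta|>|r|\,\|\psi^\natural\|$. Then there are an admissible $\eta$ and random vectors $\vb,\f,\e\in\C^m$ such that
\begin{enumerate}
\item $\vb-\e=s\z+t\w+(\I+r\M)\f$ and $\|\e\|_m=o_P(\eta^2)$;
\item $\ip{\z,\f}=o_P(1)$ and $\ip{\w,\f}=o_P(1)$;
\item $\ip{|\z||\vb|}\leq C$ and $\limsup_n\E\ip{|\z||\vb|}\leq\E|Z\psi|$;
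\item if $|\psi|\leq|Z|$, then $|\vb|\leq|\z|$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{A fixed point in the limit.} Put $\varphi=r\psi^\natural/\beta$, so that $\|\varphi\|<1$. Expand $\varphi$ in Wick monomials of $Z,W,H$ and their conjugates. Since $\varphi\in\mathcal E$ has no linear part, the factors of each monomial obey \eqref{eq:charge}. Let $\rho_{ab}$ be the squared norm of the part of degree $a$ in $Z,W$ and degree $b$ in $H$, conjugates included. Set
\[
\Theta(x,u)=\sum_{a,b}\rho_{ab}x^au^b .
\]
Then $\Theta(1,1)<1$. Every power of the Ornstein--Uhlenbeck operator maps $\psi$ into $L^2$, so $\sum(a+b)^B\rho_{ab}<\infty$ for every $B$. Each partial derivative of $\Theta$ is therefore bounded on $[0,1]^2$.

Let $G$ lie in the closed span of the non-leaf $H_\tau$, with $\|G\|\leq1$. Define
\[
\varphi[G]=\E_H\,\varphi\big(Z,W,G+\sqrt{1-\|G\|^2}\,H\big).
\]
This is the Wick expansion of $\varphi$ with $H$ replaced by $G$. It lies in the closed span of the $F_\tau$ and has squared norm $\Theta(1,\|G\|^2)$. Its coefficient at $F_\tau$ depends only on the coefficients of $G$ at trees with fewer leaves than $\tau$.

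We can therefore solve $G=\mathcal M\varphi[G]$ by recursion on the number of leaves. By induction, each partial sum has squared norm at most $\Theta(1,1)$. We obtain convergent series
\[
G=\sum_\tau\lambda_\tau H_\tau,\qquad F=\varphi[G]=\sum_\tau\lambda_\tau F_\tau,\qquad q:=\|G\|^2<1,
\]
and in particular $|\lambda_\tau|\leq1$.

\emph{Decay of the coefficients.} Let $\Lambda(x)=\sum_\tau|\lambda_\tau|^2\alpha_\tau x^{|\tau|}$ for $0\leq x\leq1$. Multiplying every $H_\tau$ by $x^{|\tau|/2}$ inside the Wick products multiplies every $F_\tau$ by $x^{|\tau|/2}$. Taking norms in $F=\varphi[G]$ then gives
\begin{equation}\label{eq:gw}
\Lambda(x)=\Theta(x,\Lambda(x)).
\end{equation}
This is the equation for the number of leaves of a branching process, and the process is subcritical. Indeed, $q=\Theta(1,q)$ and $\Theta(1,\cdot)$ is convex, so
\[
\partial_u\Theta(x,\Lambda(x))\leq\partial_u\Theta(1,q)\leq\frac{\Theta(1,1)-q}{1-q}<1 .
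\]
Differentiate \eqref{eq:gw} $B$ times on $[0,1)$. This expresses $(1-\partial_u\Theta)\Lambda^{(B)}$ as a polynomial in derivatives of $\Theta$ and lower derivatives of $\Lambda$. By induction, every derivative of $\Lambda$ is bounded. Let $G^K$ and $F^K$ be the partial sums over $|\tau|\leq K$. It follows that
\begin{equation}\label{eq:tail}
\|G-G^K\|=\|F-F^K\|=O(K^{-B})\quad\text{for every }B.
\end{equation}

\emph{The vectors.} For $X\in\C^3=\R^6$ let $\psi_q(X)=\E\psi(X_1,X_2,X_3+\sqrt{1-q}\,H)$. This is a Schwartz function, and
\begin{equation}\label{eq:id}
\psi_q(Z,W,G)=sZ+tW+\beta G+(\beta/r)F .
\end{equation}
For a $K$ chosen below, set
\[
\f^K=\sum_{|\tau|\leq K}\lambda_\tau\f_\tau,\qquad\g^K=\M\f^K,\qquad\vb=\psi_q(\z,\w,\g^K),\qquad\f=(\beta/r)\f^K,
\]
and define $\e$ by the identity in 1). Property 4) and the first bound in 3) hold by construction.

To estimate $\e$ through moments, write $\psi_q(X)=\int e^{j\ub\cdot X}\widehat{\psi_q}(\ub)\,d\ub$. Restrict the integral to $\|\ub\|\leq K^{1/4}$, and replace the exponential by its Taylor polynomial of degree $K-1$. The resulting polynomial $R_K$ satisfies
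\begin{equation}\label{eq:poly}
|\psi_q(X)-R_K(X)|\leq\epsilon_K+CK^{K/4}\|X\|^K/K!\qquad\text{for all }X,
\end{equation}
where $\epsilon_K=O(K^{-B})$ for every $B$. Hence $|\e|^2\leq3\epsilon_K^2+3T_K(\z,\w,\g^K,\f^K)$ entrywise, for the polynomial
\[
T_K(X,X_4)=\big|R_K(X)-sX_1-tX_2-\beta X_3-\tfrac\beta rX_4\big|^2+\big(CK^{K/4}/K!\big)^2\|X\|^{2K}.
\]
The Gaussian vector $X=(Z,W,G^K)$ has $\E\|X\|^{2K}\leq(K+2)!$. Together with \eqref{eq:tail}--\eqref{eq:poly} and the Lipschitz continuity of $\psi_q$, this gives
\begin{equation}\label{eq:TK}
\E\,T_K(Z,W,G^K,F^K)=O(K^{-B})\quad\text{for every }B.
\end{equation}

In Model C take $K=\lfloor(\log n)^{1/3}\rfloor$. The vector $T_K(\z,\w,\g^K,\f^K)$ expands into products with at most $2K^2$ leaves. The moduli of the coefficients sum to at most $C^{K^2}$. By \eqref{eq:mom}, the mean of each entry differs from the left side of \eqref{eq:TK} by at most $(CK)^{CK^2}n^{-\gamma}=O(n^{-\gamma/2})$. So $\E\|\e\|_m^2$ decays faster than every power of $1/\log n$, which proves 1). Property 2) follows by summing \eqref{eq:orth} over at most $C^K$ trees.

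The same expansion shows that each fixed moment of $(z_i,w_i,g_i^K)$ tends to that of $(Z,W,G)$, uniformly in $i$. The laws therefore converge. Since $|X_1\psi_q(X)|$ is bounded and continuous, $\E\ip{|\z||\vb|}\to\E|Z\psi_q(Z,W,G)|$. The limit is at most $\E|Z\psi|$ by Jensen's inequality, which proves 3).

In Model U, first fix $K$. By Lemma \ref{lem:tree}, the average of $T_K(\z,\w,\g^K,\f^K)$ tends to the left side of \eqref{eq:TK}, the inner products in 2) tend to zero, and the empirical law of $(\z,\w,\g^K)$ tends to the law of $(Z,W,G^K)$. All these limits hold in probability. Letting $K=K_n\to\infty$ slowly enough, with $\eta=1/K_n$, gives 1)--3).
\end{proof}

\subsection{Computing the Phase Transition}

The limiting program involves a bounded closed convex set and a closed convex cone in $\mathcal E$:
\[
\mathcal C=\{V:|V|\leq|Z|\},\qquad\mathcal K_\delta=\big\{V:\re\beta\geq\sqrt{1-1/\delta}\,\|V^\perp\|\big\}.
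\]
With $Y_p=p_1Z+p_2W$, it reads
\begin{equation}\label{eq:lim}
\Phi(p)=\max\{\re\ip{Y_p,V}:V\in\mathcal C\cap\mathcal K_\delta\}.
\end{equation}
The maximum exists by weak compactness. The cone $\mathcal K_\delta$ leaves $s,t$ free and confines $V^\perp$ to a circular cone with axis $H$. Its dual cone has the complementary half-angle:
\[
\mathcal K_\delta^*=\big\{U:\ip{Z,U}=\ip{W,U}=0,\ \ \re\ip{H,U}\geq\delta^{-1/2}\|U\|\big\}.
\]

\begin{thm}\label{thm:value}
In both models, $\Phi_n(p)\to\Phi(p)$ in probability for every $p\in\R^2$.
\end{thm}

\begin{proof}
For small $a>0$, the function $aH\,\mathbf 1\{a|H|\leq|Z|\}$ lies in $\mathcal C$ and satisfies the inequality defining $\mathcal K_\delta$ strictly. So $\mathcal C$ meets the interior of $\mathcal K_\delta$. Fix $\epsilon>0$.

\emph{Lower bound.} Mixing a maximizer with this point gives $V\in\mathcal C$ with strict cone inequality and value above $\Phi(p)-\epsilon$. Convolve the bounded function $V/Z$ with a radial mollifier, and multiply by a radial cutoff and by $Z$. This gives a smooth, compactly supported $\psi\in\mathcal C$ with the same two properties. The strict cone inequality implies $|\beta|>r_+\|\psi^\natural\|$.

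Apply Lemma \ref{lem:real} with $r=r_+$. Then $|\vb|\leq|\z|$, and $\vb-\e=s\z+t\w+\delta\Pb\f\in\ran\Pb$ by \eqref{eq:rpm}. Since $\Pb\y_p=\y_p$, Lemma \ref{lem:repair} gives
\begin{equation}\label{eq:low}
\Phi_n(p)\geq\re\{p_1s+p_2t\}-o_P(1)\geq\Phi(p)-\epsilon-o_P(1).
\end{equation}

\emph{Upper bound.} The support function of $\mathcal C$ at $\mu\in\mathcal E$ is $\E|Z\mu|$. Because of the interior point, Fenchel duality gives $U\in\mathcal K_\delta^*$ with $\Phi(p)=\E|Z(Y_p+U)|$. Approximate $Y_p+U+\epsilon H$ by a smooth, compactly supported $\psi\in\mathcal E$, so closely that
\[
\re\beta>\delta^{-1/2}\|\psi^\perp\|,\qquad|s-p_1|+|t-p_2|\leq\epsilon,\qquad\E|Z\psi|\leq\Phi(p)+2\epsilon .
\]
The first inequality implies $|\beta|>|r_-|\,\|\psi^\natural\|$. Apply Lemma \ref{lem:real} with $r=r_-$. By \eqref{eq:rpm}, $(\I+r_-\M)\f$ is orthogonal to $\ran\Pb$. Every $\vb'\in\mathcal F$ thus satisfies
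\[
\re\ip{s\z+t\w,\vb'}=\re\ip{\vb-\e,\vb'}\leq\ip{|\z||\vb|}+C\|\e\|_m .
\]
So $\Phi_n(p)\leq\ip{|\z||\vb|}+C\epsilon+o_P(1)$, with $C$ independent of $\epsilon$. As $\Phi_n(p)$ is bounded, property 3) gives $\limsup_n\E\Phi_n(p)\leq\Phi(p)$. By \eqref{eq:low}, the negative part of $\Phi_n(p)-\Phi(p)$ tends to zero in $L^1$. Hence the positive part does too.
\end{proof}

It remains to decide when $V=Z$, which represents the true signal, solves \eqref{eq:lim}.

\begin{lem}\label{lem:scalar}
Let $p=(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in(0,\pi/2]$. If $\sin\vartheta\leq1-2/\delta$, then $Z$ is the only maximizer in \eqref{eq:lim}. Otherwise $\Phi(p)>\cos\vartheta$.
\end{lem}

\begin{proof}
\emph{A Gaussian integral.} For $\mathbf a\in\R^3$ let
\[
T=a_1Z+a_2W+a_3H,\qquad\mu=\frac{Z}{|Z|^2}\big(\re\{\overline ZT\}\big)_+,\qquad V_0=T-\mu .
\]
Then $\mu,V_0\in\mathcal E$ and $\re\{\overline ZV_0\}\leq0$. We claim that
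\begin{equation}\label{eq:J}
\|\mu\|^2=(a_1+\|\mathbf a\|)^2/4 .
\end{equation}
By homogeneity, assume $\|\mathbf a\|=1$ and $a_1=\cos\alpha$ with $\alpha\in[0,\pi]$. Then $\re\{\overline ZT\}/|Z|$ has the law of $(\sqrt2|Z|\cos\alpha+N\sin\alpha)/\sqrt2$, where $N$ is an independent real standard normal. Spherical coordinates in $\R^3$ give $(\sqrt2|Z|,N)=R(\sin\phi,\cos\phi)$. Here $\E R^2=3$, and $\phi$ is independent of $R$ with density $\frac12\sin\phi$ on $[0,\pi]$. Therefore
\[
\|\mu\|^2=\frac34\int_0^{\pi-\alpha}\sin^2(\phi+\alpha)\sin\phi\,d\phi=\frac{(1+\cos\alpha)^2}4,
\]
as claimed.

The coefficients $(s,t,\beta)$ of $\mu$ are real, by symmetry under complex conjugation. Differentiating under the expectation shows that they equal half the gradient of \eqref{eq:J}. For $\|\mathbf a\|=1$ they are $\frac{1+a_1}4(1+a_1,a_2,a_3)$.

\emph{The critical pair.} For $\delta>2$ define $\vartheta_*$ by $\sin\vartheta_*=1-2/\delta$, so that $\cos\vartheta_*=2\sqrt{\delta-1}/\delta$. Choose
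\[
a_1=\frac4\delta-1,\qquad a_2=\frac{2(\delta-2)}{\delta\sqrt{\delta-1}},\qquad a_3=2\sqrt{\frac{\delta-2}{\delta(\delta-1)}} .
\]
Then $a_2^2+a_3^2=8(\delta-2)/\delta^2=1-a_1^2$. So $\|\mu\|^2=4/\delta^2$, and $\mu$ has coefficients $(4/\delta^2,\,a_2/\delta,\,a_3/\delta)$. With $Y_*=Z\cos\vartheta_*+W\sin\vartheta_*$ and $c_*=2/(\delta\sqrt{\delta-1})$, this says
\[
\mu=c_*Y_*+\mu^\perp,\qquad\|\mu^\perp\|^2=\frac4{\delta^2}-c_*^2=\frac{a_3^2}\delta .
\]
Hence $\mu^\perp$ lies on the boundary of the circular cone $\mathcal K_\delta^*$, and $\|\mu^\natural\|^2=(\delta-1)a_3^2/\delta^2$. Subtracting $\mu$ from $T$ gives
\begin{equation}\label{eq:V0}
V_0=-Z\sin^2\vartheta_*+W\sin\vartheta_*\cos\vartheta_*+(1-1/\delta)a_3H-\mu^\natural .
\end{equation}
Thus $\|V_0^\perp\|^2=(1-1/\delta)a_3^2$. It follows that $V_0$ satisfies the inequality defining $\mathcal K_\delta$ with equality, and that $\ip{\mu^\perp,V_0}=0$.

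\emph{The case $\sin\vartheta\leq1-2/\delta$.} Here $\delta>2$. For $V\in\mathcal C\cap\mathcal K_\delta$,
\[
c_*\re\ip{Y_*,V}\leq\re\ip{\mu,V}\leq\E|Z\mu|=\ip{Z,\mu}=c_*\cos\vartheta_* .
\]
The function $V=Z$ attains equality. Suppose that another $V$ does. Equality in the first step means $\re\ip{\mu^\perp,V^\perp}=0$. A nonzero boundary vector of the dual of a circular cone is orthogonal to exactly one ray of that cone, by the equality case of the Cauchy--Schwarz inequality. Hence $V=s'Z+t'W+cV_0$ with $c\geq0$.

Equality in the second step forces $V=Z$ on the open set $\{\re\{\overline ZT\}>0\}$. On that set $V_0=jZ\im\{\overline ZT\}/|Z|^2$. Moving $H$ in the direction $jZ$ stays in the set and changes $V_0$, because $a_3>0$. So $c=0$, and then $V=Z$.

For $0<\vartheta\leq\vartheta_*$ we have $Y_p=c_1Z+c_2Y_*$ with $c_1\geq0$ and $c_2>0$. Since $Z$ also maximizes $\re\ip{Z,V}$ on $\mathcal C$, it is the only maximizer for $p$.

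\emph{The case $\sin\vartheta>1-2/\delta$.} Pick $\delta'>\max(\delta,2)$ with $1-2/\delta'<\sin\vartheta$, and form $\vartheta_*$ and $V_0$ with $\delta'$ in place of $\delta$. Then $V_0$ is interior to $\mathcal K_\delta$. By \eqref{eq:V0},
\[
\re\ip{Y_p,V_0}=\sin\vartheta_*\,\sin(\vartheta-\vartheta_*)>0 .
\]
Both properties persist for $V_1=V_0\mathbf 1\{|V_0|\leq B|Z|\}-\epsilon Z$ when $B$ is large and $\epsilon>0$ is small. Since $\re\{\overline ZV_0\}\leq0$, for small $u>0$ we have
\[
|Z+uV_1|^2\leq|Z|^2\big(1-2u\epsilon+u^2(B+\epsilon)^2\big)\leq|Z|^2 .
\]
So $Z+uV_1$ lies in $\mathcal C\cap\mathcal K_\delta$ and has value above $\cos\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=(\cos\vartheta,\sin\vartheta)$, so that $\|\y-\y_p\|_m=o_P(1)$. Let $\hat\vb$ maximize $\re\ip{\y,\vb}$ over $\mathcal F$. By Theorem \ref{thm:value}, $\re\ip{\y_p,\hat\vb}=\Phi(p)+o_P(1)$. This and the error terms below are uniform over the choice of $\hat\vb$.

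Suppose that $\delta<\delta_{\rm rec}$. We have $\|\y_p\|_m\to1$ and $|\ip{\y_p,\z}|\to\cos\vartheta$ in probability, so
\[
\min_\phi\|e^{j\phi}\hat\vb-\z\|_m\geq\Phi(p)-\cos\vartheta-o_P(1).
\]
The constant on the right is positive by Lemma \ref{lem:scalar}.

Suppose that $\delta\geq\delta_{\rm rec}$. For $\epsilon>0$ let $p^\epsilon=p-(\epsilon,0)$, and let $V_\epsilon$ solve \eqref{eq:lim} for $p^\epsilon$. Then $\Phi(p^\epsilon)\leq\Phi(p)-\epsilon\re\ip{Z,V_\epsilon}$. Theorem \ref{thm:value} gives
\[
\epsilon\re\ip{\z,\hat\vb}\geq\re\ip{\y_p,\hat\vb}-\Phi_n(p^\epsilon)\geq\epsilon\re\ip{Z,V_\epsilon}-o_P(1).
\]
As $\epsilon\to0$, every weak limit point of $V_\epsilon$ solves \eqref{eq:lim} for $p$, and so equals $Z$ by Lemma \ref{lem:scalar}. Thus $\re\ip{Z,V_\epsilon}\to1$, and $\re\ip{\z,\hat\vb}\geq1-o_P(1)$. Since $|\hat\vb|\leq|\z|$,
\[
\|\hat\vb-\z\|_m^2\leq2\|\z\|_m^2-2\re\ip{\z,\hat\vb}\leq o_P(1).
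\]

In both cases, the bound on the condition number of $\A$ transfers the conclusion to $\mathbf D(\xh,\xn)$.
\end{proof}

\end{document}
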